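# A short convergence proof for the derivative-free RMIL conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Fang and Ni for their derivative-free conjugate gradient method for $F(x)=0$. If $F$ is continuously differentiable, with Jacobian $J$, then every limit point $x^*$ of the iterates satisfies $F(x^*)^TJ(x^*)F(x^*)=0$. If $J$ is everywhere positive definite or everywhere negative definite, then every bounded subsequence converges to the unique solution. The proof rests on one telescoping identity and does not need the original level-set and Lipschitz assumptions. An example shows that definiteness cannot be replaced by the condition $(F(x)-F(y))^T(x-y)>0$ for $x\ne y$.

*2020 Mathematics subject classification:* primary 90C56; secondary 65H10, 90C30.

*Keywords and phrases:* nonlinear systems of equations, conjugate gradient method, nonmonotone line search, global convergence.

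## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. We are concerned with solving

$$F(x)=0 \tag{1.1}$$

by using values of $F$ only. Progress is measured by $f(x)=\frac12\|F(x)\|^2$.

La Cruz, Martínez and Raydan [7] search along both signs of the residual, with a nonmonotone acceptance test relaxed by a summable sequence $\{\eta_k\}$. Cheng and Li [2] combined this approach with the averaged reference values of Zhang and Hager [9]. Grapiglia and Chorobura [5] obtained complexity bounds for such methods when $J$ is Lipschitz continuous.

Fang and Ni [4] replaced the residual by the RMIL conjugate gradient direction of Rivaie *et al.* [8], and called the resulting method DF-RMIL. They assume that the level set

$$\Omega=\{x: f(x)\le f(x_0)+\eta\},\qquad \eta=\sum_{k=0}^\infty\eta_k,$$

is bounded and that $F$ is Lipschitz continuous near $\Omega$. Their main result [4, Theorem 3.5] has two assertions.

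1. Either $\liminf_{k\to\infty}\|F(x_k)\|=0$, or $F(x^*)^TJ(x^*)F(x^*)=0$ at each limit point $x^*$ of the iterates.
2. When $F$ or $-F$ is strictly monotone, all bounded subsequences of the iterates converge to the solution of (1.1).

The first assertion is derived from four lemmas and a case analysis on nested subsequences. The second is stated without a separate proof, and 'strictly monotone' is not defined. We take the term to mean that $v^TJ(x)v>0$ for all $x$ and all $v\ne0$, which, as we recall, is the convention of [7]. Under the other common definition, $(F(x)-F(y))^T(x-y)>0$ for $x\neq y$, the second assertion is false (Example 4.1).

We prove both assertions without either assumption, and without the alternative in the first one. The simplification comes from tracking the exact slack in the acceptance test. This gives an identity which shows that the *whole* sequence $\{f(x_k)\}$ converges. A single limit point that is not a solution then forces the whole sequence of steplengths to zero. This removes the case analysis, and it controls the current line search and the previous step at the same time.

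The ingredients have precedents. Telescoping averaged reference values goes back to [9], and the convex-combination form of the average appears in Gu and Mo [6]. De Marchi [3, Lemma 4.3] shows that reference values and function values have a common limit for a proximal gradient method without the terms $\eta_k$; our Lemma 2.2 is the analogue with these terms. Passing to the limit in two rejected trial steps is the argument of [7], also used in [4] and by Birgin and Martínez [1, Lemma 3.2]. Our contribution is the shorter route for DF-RMIL, the removal of the assumptions, and the example. We know of no earlier proof for this method other than that of [4].

Section 2 recalls the algorithm and proves the identity. Section 3 contains the convergence theorem, and Section 4 the example. All vector norms are Euclidean.

## 2. Algorithm

Write $F_k=F(x_k)$ and $f_k=f(x_k)$. The following is [4, Algorithm 2.1]. We omit the stopping test, since the theorem concerns infinite sequences of iterates.

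**Algorithm 2.1 (DF-RMIL).**

*Step 0.* Fix $x_0\in\mathbb R^n$, $\gamma>0$, $\rho\in(0,1)$, $0\le\lambda_{\min}<\lambda_{\max}<1$, $0<\alpha_{\min}<\alpha_{\max}$ and positive numbers $\eta_k$ with finite sum $\eta$. Put $C_0=f_0$ and $k=0$.

*Step 1.* Put $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\frac{F_k^T(F_k-F_{k-1})}{\|d_{k-1}\|^2}\,d_{k-1}. \tag{2.1}$$

*Step 2.* Pick a trial steplength $\alpha\in[\alpha_{\min},\alpha_{\max}]$.

*Step 3.* Test the inequality

$$f(x_k\pm\alpha d_k)\le C_k+\eta_k-\gamma\alpha^2f_k, \tag{2.2}$$

first with the plus sign and then with the minus sign. If both tests fail, replace $\alpha$ by $\rho\alpha$ and repeat. Otherwise put $\alpha_k=\alpha$ and $x_{k+1}=x_k\pm\alpha_kd_k$, with the first successful sign.

*Step 4.* Pick $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and put

$$C_{k+1}=\lambda_k(C_k+\eta_k)+(1-\lambda_k)f_{k+1}. \tag{2.3}$$

Increase $k$ by one and return to Step 1.

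As in [4], formula (2.1) presupposes that $d_{k-1}\ne0$. (If one instead restarts with $d_k=-F_k$ whenever $d_{k-1}=0$, the proofs below still apply, with $q_k=0$ in (3.2).)

**Lemma 2.2.** *In Algorithm 2.1, $f_k\le C_k\le f_0+\eta$ for every $k$. Moreover, $\{f_k\}$ converges and $\alpha_k^2f_k\to0$.*

*Proof.* Define the slack $s_k=C_k+\eta_k-f_{k+1}$. Then (2.2) gives $s_k\ge\gamma\alpha_k^2f_k\ge0$, and (2.3) reads

$$C_{k+1}=f_{k+1}+\lambda_ks_k=C_k+\eta_k-(1-\lambda_k)s_k.$$

The first form, with $C_0=f_0$, shows that $C_k\ge f_k\ge0$. The second telescopes to

$$C_k+\sum_{j<k}(1-\lambda_j)s_j=f_0+\sum_{j<k}\eta_j\le f_0+\eta. \tag{2.4}$$

All terms are nonnegative, so $C_k\le f_0+\eta$ and both sums converge. Hence $\{C_k\}$ converges, and $s_k\to0$ because $\lambda_k\le\lambda_{\max}<1$. It follows that $\alpha_k^2f_k\to0$ and that $f_{k+1}=C_{k+1}-\lambda_ks_k$ converges. $\square$

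The inequality $f_k\le C_k$ uses only the iterations already completed. Since $\eta_k>0$ and $f$ is continuous, it also shows that Step 3 always terminates.

## 3. Convergence analysis

**Theorem 3.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let $\{x_k\}$ be generated by Algorithm 2.1. Then every limit point $x^*$ of $\{x_k\}$ satisfies*

$$F(x^*)^TJ(x^*)F(x^*)=0. \tag{3.1}$$

*If $J(x)$ is positive definite for all $x$, or negative definite for all $x$, then every bounded subsequence of $\{x_k\}$ converges to a solution of (1.1), and this solution is unique.*

*Proof.* Let $x_k\to x^*$ along an infinite set $K$ of positive indices. We may suppose that $F(x^*)\ne0$. By Lemma 2.2, the whole sequence $\{f_k\}$ tends to $f(x^*)>0$, and so the whole sequence $\{\alpha_k\}$ tends to zero.

Since $\|x_k-x_{k-1}\|=\alpha_{k-1}\|d_{k-1}\|$, the Cauchy–Schwarz inequality applied to (2.1) gives

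$$\|d_k+F_k\|\le\alpha_{k-1}q_k\|F_k\|,\qquad\text{where } q_k=\frac{\|F_k-F_{k-1}\|}{\|x_k-x_{k-1}\|}. \tag{3.2}$$

The quotients $q_k$ are bounded on $K$. Indeed, $q_k\le2\sup_j\|F_j\|<\infty$ if the denominator is at least $1$, and otherwise $q_k$ is at most the supremum of $\|J\|$ within distance $1$ of the bounded set $\{x_j:j\in K\}$. Therefore $d_k\to-F(x^*)$ along $K$.

For large $k$ we have $\alpha_k<\alpha_{\min}$, so the steplength $t_k=\alpha_k/\rho$ failed (2.2) with both signs. As $C_k+\eta_k\ge f_k$, this gives

$$\frac{f(x_k\pm t_kd_k)-f(x_k)}{t_k}>-\gamma t_kf_k.$$

Along $K$, the right side tends to $0$. By the mean value theorem and the continuity of $\nabla f=J^TF$, the left side tends to $\mp F(x^*)^TJ(x^*)F(x^*)$. Both of these numbers are therefore nonnegative, which proves (3.1).

Now let $J$ be definite. Then (3.1) forces $F(x^*)=0$. Also, $F$ has at most one zero: for $x\ne y$, the mean value theorem gives a point $\xi$ with

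$$(x-y)^T(F(x)-F(y))=(x-y)^TJ(\xi)(x-y)\ne0.$$

A bounded subsequence thus has exactly one limit point, the zero of $F$, and so converges to it. $\square$

**Remark 3.2.** Theorem 3.1 contains both assertions of Fang and Ni, with strict monotonicity read as in Section 1. Their assumptions add the following. Lemma 2.2 places every iterate in $\Omega$. If $\Omega$ is bounded, limit points therefore exist, and in the definite case the whole sequence converges to the solution. If $F$ has Lipschitz constant $L$ on $\Omega$, then $q_k\le L$ immediately, and the justification following (3.2) can be omitted.

## 4. An example

The next example shows why strict monotonicity has to be read as a condition on the Jacobian.

**Example 4.1.** Let $n=1$ and $F(x)=1+x^3$. Then $(F(x)-F(y))(x-y)>0$ for $x\ne y$, and the only solution of (1.1) is $-1$. Run Algorithm 2.1 with

$$x_0=1,\qquad \eta_k=4^{-k},\qquad \lambda_k=0,\qquad \gamma=250,\qquad \alpha_{\max}=1/24,$$

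and any admissible values of the remaining parameters. We show that $x_k\to0$.

Here $f_0+\eta=10/3$, so $\Omega\subset(-2,2)$. On this interval $F$ has Lipschitz constant $12$, so the assumptions of [4] hold. Also,

$$|f(x)-\tfrac12|=|x^3+\tfrac12x^6|\le10x^2\qquad\text{for } |x|<2.$$

The iterates lie in $\Omega$, so (3.2) gives $|d_k+F_k|\le\frac12|F_k|$. In particular, $d_k\neq0$ whenever $F_k\ne0$, and $h_k=|x_{k+1}-x_k|$ satisfies $h_k^2\le\frac92\alpha_k^2f_k$.

We prove by induction that $x_k\ge2^{-k}$. This holds for $k=0$. Suppose that it holds for some $k$, but that $x_{k+1}<x_k/2$. Then $x_k<2h_k$, $|x_{k+1}|<h_k$ and $\eta_k\le x_k^2<4h_k^2$. Since $C_k=f_k$, the acceptance test yields

$$250\,\alpha_k^2f_k\le f_k-f_{k+1}+\eta_k\le10(x_k^2+x_{k+1}^2)+4h_k^2\le54h_k^2\le243\,\alpha_k^2f_k.$$

This is impossible because $\alpha_k^2f_k>0$. Hence $x_{k+1}\ge x_k/2\ge 2^{-k-1}$.

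All iterates therefore lie in $(0,2)$. By (3.1), every limit point satisfies $3x^2(1+x^3)^2=0$. Thus $x_k\to0$, whereas $F(0)=1$.

**Remark 4.2.** The size of $\gamma$ is immaterial. For $a>0$, replace $F$, $\eta_k$ and $\gamma$ by $aF$, $a^2\eta_k$ and $a^2\gamma$, and divide all steplengths and their bounds by $a$. The iterates are unchanged, so there is such an example for every $\gamma>0$.
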